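# Optimizing Attention with Mirror Descent: A Short Proof of Max-Margin Token Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention learns which tokens of a sequence to keep, and the training algorithm determines how these tokens are separated from the rest. Julistiono, Tarzanagh, and Azizan showed that mirror descent with potential $\frac1p\|\cdot\|_{p,p}^p$ converges locally, in direction, to an $\ell_p$ max-margin token separator at an inverse poly-logarithmic rate. We give a short, self-contained proof of this theorem for every $p>1$. It rests on a single recursion: after each step, the directional error is at most a weighted average of its previous value and a constant divided by the norm of the iterate. The proof uses no descent lemma, relative smoothness, or nested cones. It also improves the rate by a factor of $\log\log k$ for all $p\ge2$.

## 1 Introduction

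When a loss can be decreased along many directions, the optimizer chooses among them. In linear classification of separable data, gradient descent (GD) chooses the Euclidean max-margin direction (Soudry et al., 2018), and mirror descent (MD) with an $\ell_p$ potential chooses its $\ell_p$ counterpart (Sun et al., 2022). Tarzanagh et al. (2023a,b) found a similar implicit bias in softmax attention. There the relevant support vector machine (SVM) separates one token of each sequence from the others, and convergence is in general only local.

Julistiono, Tarzanagh, and Azizan (2026), henceforth JTA, joined these two lines of work. Their main theorem, the last of their Section 3.1, concerns MD started far from the origin and close in direction to the $\ell_p$ SVM solution for locally optimal tokens. It bounds the Bregman divergence between the normalized solution and the normalized $k$-th iterate by

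$$
\mathcal O\Big(\frac{\log\log k}{\log k}\Big)\ \ (p>2),\qquad
\mathcal O\Big(\frac{(\log\log k)^2}{\log k}\Big)\ \ (p=2),\qquad
\mathcal O\Big(\frac1{(\log k)^{p-1}}\Big)\ \ (1<p<2). \tag{1}
$$

Their analysis comprises twenty lemmas, four of them quoted from earlier work.

### 1.1 Contributions

**A Short Proof of Convergence.** We derive (1), together with JTA's norm-growth and directional-convergence theorems, from three elementary lemmas. Two observations account for most of the saving.

- We test the MD update against the direction of the *next* iterate. Hölder's inequality then controls the discretization, and values of the loss never enter. This removes the MD identity, the descent lemma, and the convexity condition on the stepsize.
- We write the gradient exactly as a sum of exponentials with bounded coefficients and apply $x\le e^x$ to each support term. This replaces the approximate expansion of the softmax Jacobian, the three-way partition of support tokens, and the tolerance parameter that JTA must retune at every iteration.

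**Sharper Conclusions.** The resulting recursion shows that a single cone is invariant (Theorem 1). It also gives the rates $1/\log k$ for $p>2$ and $\log\log k/\log k$ for $p=2$ (Theorem 3).

We state two hypotheses in the form in which JTA's proof uses them, which differs from their printed wording. Remark 1 explains the difference, and Appendix E shows that the theorem would otherwise be false.

### 1.2 Additional Related Work

**Attention Optimization.** The token SVM, local optimality, and the separate treatment of support and non-support tokens inside a cone are due to Tarzanagh et al. (2023a,b). From JTA we keep the Bregman cone, the quantity to be telescoped ($\rho_k\Delta_k$ below), and the Hölder argument for norm growth. Our Lemma 2 is a sharper substitute for their two gradient-correlation lemmas. Vasudeva et al. (2024) obtain faster, global rates in the Euclidean case, with adaptive stepsizes and further conditions on the data.

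**Implicit Bias in Linear Classification.** Comparing the gradient's correlation with the iterate to its correlation with the limiting direction is the method of Ji et al. (2020), carried over to MD by Sun et al. (2022, 2023). Termwise bounds on $xe^{-x}$ are familiar from Soudry et al. (2018). Yang et al. (2026) study normalized momentum MD for potentials of degree at least two. They compare the iterate with a point on the max-margin ray whose norm is larger by an additive constant, and their rates also have a single extra logarithm at degree two. The comparison arguments in these works use convexity of the objective, which attention lacks.

## 2 Preliminaries

**Notations.** Fix $p>1$ and let $q=p/(p-1)$. For $d\times d$ matrices, $\|\cdot\|=\|\cdot\|_{p,p}$ and $\|\cdot\|_*=\|\cdot\|_{q,q}$ are the entrywise norms, and $\langle V,W\rangle=\operatorname{trace}(V^\top W)$. We write $\bar W=W/\|W\|$ for $W\ne0$, and $[N]=\{1,\dots,N\}$.

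**Attention model and empirical risk.** Sample $i\in[n]$ consists of tokens $X_{i1},\dots,X_{iT}\in\mathbb R^d$ with $T\ge2$, a query $z_i\in\mathbb R^d$, and a label $y_i\in\{\pm1\}$. A fixed head $v\in\mathbb R^d$ assigns the scores $\gamma_{it}=y_iv^\top X_{it}$. The attention probabilities, signed outputs, and training objective are

$$
s_{it}(W)=\frac{e^{X_{it}^\top Wz_i}}{\sum_{\tau=1}^T e^{X_{i\tau}^\top Wz_i}},\qquad
f_i(W)=\sum_{t=1}^T\gamma_{it}s_{it}(W),\qquad
\mathcal L(W)=\frac1n\sum_{i=1}^n l(f_i(W)).
$$

We fix one token index $\alpha_i\in[T]$ for each sample.

**Assumption 1.** The loss $l$ is continuously differentiable, and $l'(\gamma_{i\alpha_i})<0$ for all $i\in[n]$.

**Mirror descent.** Let $\psi(W)=\frac1p\|W\|^p$. Its gradient applies $x\mapsto\operatorname{sign}(x)|x|^{p-1}$ to each entry. With stepsize $\eta>0$, the algorithm $\ell_p$-AttGD is

$$
\nabla\psi(W(k+1))=\nabla\psi(W(k))-\eta\nabla\mathcal L(W(k)). \tag{2}
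$$

The Bregman divergence is $D_\psi(V,W)=\psi(V)-\psi(W)-\langle\nabla\psi(W),V-W\rangle$. By strict convexity, it is positive unless $V=W$.

**Attention SVM.** Put $A_{it}=(X_{i\alpha_i}-X_{it})z_i^\top$ and $J=\{(i,t):t\ne\alpha_i\}$. Like JTA, we assume feasibility of

$$
W^\alpha_{\rm mm}=\arg\min_W\|W\|\quad\text{subject to}\quad\langle A_j,W\rangle\ge1\ \text{ for all }j\in J. \tag{3}
$$

**Definition 1 (Locally Optimal Tokens).** The support set is $S=\{j\in J:\langle A_j,W^\alpha_{\rm mm}\rangle=1\}$. The tokens $(\alpha_i)_{i=1}^n$ are locally optimal if $\gamma_{i\alpha_i}>\gamma_{it}$ for every $(i,t)\in S$.

**Remark 1.** JTA assume that $l$ is strictly decreasing with a locally Lipschitz derivative. Their gradient-correlation lemmas divide by values of $l'$, so "strictly decreasing" must be read as $l'<0$. Assumption 1 is weaker than this. They also introduce support tokens through the Euclidean SVM, whereas their proofs use the active constraints of (3), as Definition 1 does.

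## 3 Implicit Bias of Mirror Descent with a Fixed Head

We measure progress by the divergence from the max-margin direction.

**Definition 2 (Directional Error and Cone).** Let $U=W^\alpha_{\rm mm}/\|W^\alpha_{\rm mm}\|$. For $\mu,R>0$, set

$$
\Delta(W)=D_\psi(U,\bar W),\qquad \mathcal C_{\mu,R}=\{W:\|W\|\ge R,\ \Delta(W)\le\mu\}.
$$

This is JTA's set $C_{p,\mu,R}(W^\alpha_{\rm mm})$. Constants below may depend on the data, $v$, $l$, $\alpha$, and $p$. Asymptotic bounds in $k$ may also depend on $\eta$ and $W(0)$.

**Theorem 1 (Invariance and Norm Growth).** *Let Assumption 1 hold and let $(\alpha_i)_{i=1}^n$ be locally optimal. There is a constant $\mu\in(0,1)$ and, for each $\eta_0>0$, a radius $R>e^2$ with the following property. If $0<\eta\le\eta_0$ and $W(0)\in\mathcal C_{\mu,R}$, then every iterate of (2) lies in $\mathcal C_{\mu,R}$, and $\|W(k)\|=\Omega(\log k)$.*

**Remark 2.** Taking $\eta_0=1$ gives one cone that serves all stepsizes up to $1$. Larger stepsizes only require a larger radius, and JTA's radius also depends on a bound for $\eta$. We do not need their condition that $\psi-\eta\mathcal L$ be convex along the trajectory.

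**Theorem 2 (Convergence in Direction).** *In the setting of Theorem 1, $W(k)/\|W(k)\|\to U$.*

**Theorem 3 (Convergence Rate).** *In the setting of Theorem 1,*

$$
D_\psi\left(\frac{W^\alpha_{\rm mm}}{\|W^\alpha_{\rm mm}\|},\frac{W(k)}{\|W(k)\|}\right)=
\begin{cases}
\mathcal O(1/\log k)&\text{if }p>2,\\
\mathcal O(\log\log k/\log k)&\text{if }p=2,\\
\mathcal O\big(1/(\log k)^{p-1}\big)&\text{if }1<p<2.
\end{cases}
$$

*In particular, (1) holds.*

To outline the argument, write

$$
r_k=\|W(k)\|,\qquad \rho_k=r_k^{p-1},\qquad \Delta_k=\Delta(W(k)).
$$

Lemma 3 shows that inside the cone $\rho_k$ increases and, for a constant $K$,

$$
\Delta_{k+1}\le\frac{\rho_k}{\rho_{k+1}}\,\Delta_k+\Big(1-\frac{\rho_k}{\rho_{k+1}}\Big)\frac K{r_{k+1}}.
$$

When $R\ge K/\mu$, the right side is an average of two numbers that are at most $\mu$, so the cone is invariant. Multiplying by $\rho_{k+1}$ and summing gives the rate. Appendices A–D contain the complete proofs.

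## 4 Conclusion and Future Work

Cone invariance, directional convergence, and the rate for $\ell_p$-AttGD all follow from one recursion. The attention model enters only through Lemma 2, whose proof needs only a gradient that is a sum of exponentials with bounded coefficients, uniformly positive on the support set. We do not claim that the rates are optimal. Finding the exact rates and treating a jointly trained head are natural next steps.

## Appendix A. Auxiliary Lemmas

### A.1 Additional Notations and the Choice of $\mu$

Let $G=-\nabla\mathcal L$, $\kappa=1/\|W^\alpha_{\rm mm}\|$, and $M=\sum_{j\in J}\|A_j\|_*$. The function $D_\psi(U,\cdot)$ is continuous on the compact unit sphere and vanishes only at $U$. Hence

$$
\Delta(W)\to0\quad\Longrightarrow\quad\bar W\to U. \tag{4}
$$

We have $\langle A_j,U\rangle=\kappa$ for $j\in S$, and we can fix $\delta>0$ with $\langle A_j,U\rangle>\kappa+\delta$ for all $j\in J\setminus S$. By (4), we can then fix $\mu\in(0,1)$ such that $\Delta(W)\le\mu$ implies

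$$
\langle A_j,\bar W\rangle\ge\kappa/2\quad(j\in J),\qquad
\langle A_j,\bar W\rangle\ge\kappa+\delta\quad(j\in J\setminus S). \tag{5}
$$

Every such $W$ also satisfies

$$
\langle A_j,\bar W\rangle\le\kappa\quad\text{for some }j\in S. \tag{6}
$$

Indeed, if $m=\min_{j\in J}\langle A_j,\bar W\rangle$ exceeded $\kappa$, then $\bar W/m$ would be feasible for (3) with norm less than $\|W^\alpha_{\rm mm}\|$. So $m\le\kappa$, and by (5) the minimizing index lies in $S$.

### A.2 Lemma for Analyzing the Mirror Map

Direct computation gives $\|\nabla\psi(W)\|_*=\|W\|^{p-1}=\langle\nabla\psi(W),\bar W\rangle$. By Hölder's inequality,

$$
\langle\nabla\psi(W),\bar V\rangle\le\langle\nabla\psi(W),\bar W\rangle=\|W\|^{p-1}\qquad(V,W\ne0). \tag{7}
$$

Since $\psi(U)=\psi(\bar W)$ and $\nabla\psi$ is homogeneous of degree $p-1$, we also have

$$
\|W\|^{p-1}\Delta(W)=\langle\nabla\psi(W),\bar W-U\rangle. \tag{8}
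$$

The first lemma says that a small change in $\nabla\psi(W)$ moves $W$ by a bounded amount.

**Lemma 1.** *Let $c_p=(p-1)\int_{-1/2}^{1/2}|x|^{p-1}dx$. If $\|\nabla\psi(V)-\nabla\psi(W)\|_*<c_p/(\|W\|+1)$, then $\|V-W\|\le d^2$.*

*Proof.* It suffices to show that corresponding entries of $V$ and $W$ differ by at most $1$. If two of them differ by more, the segment between them contains a unit interval $I$ on which $|x|\le\|W\|+1$. The corresponding entries of $\nabla\psi(V)$ and $\nabla\psi(W)$ then differ by at least

$$
(p-1)\int_I|x|^{p-2}dx\ge\frac{p-1}{\|W\|+1}\int_I|x|^{p-1}dx\ge\frac{c_p}{\|W\|+1},
$$

contrary to the hypothesis. ∎

### A.3 Lemma for Analyzing the Gradient

What matters in the next lemma is that (b) and (c) have exactly the same exponent.

**Lemma 2.** *Let Assumption 1 hold and let $(\alpha_i)_{i=1}^n$ be locally optimal. There are constants $c,C,R_0>0$ such that every $W\in\mathcal C_{\mu,R_0}$, with $r=\|W\|$, satisfies*

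- **(a)** $\|G(W)\|_*\le Ce^{-\kappa r/2}$;
- **(b)** $\langle G(W),\bar W\rangle\ge ce^{-\kappa r}$;
- **(c)** $\langle G(W),\,V-\|V\|U\rangle\le Ce^{-\kappa r}$ *whenever* $\|V-W\|\le d^2$.

*Proof.* Differentiating $s_{it}=e^{-\langle A_{it},W\rangle}/\sum_\tau e^{-\langle A_{i\tau},W\rangle}$ gives $\nabla f_i=\sum_t s_{it}(f_i-\gamma_{it})A_{it}$. Since $A_{i\alpha_i}=0$ and $s_{it}=s_{i\alpha_i}e^{-\langle A_{it},W\rangle}$,

$$
G(W)=\sum_{j\in J}\beta_j(W)\,e^{-\langle A_j,W\rangle}A_j,\qquad
\beta_{it}=-\tfrac1n\,l'(f_i)\,s_{i\alpha_i}\,(f_i-\gamma_{it}). \tag{9}
$$

Each $f_i$ is an average of scores and $l'$ is continuous, so $|\beta_j|\le B$ for a constant $B$. Together with (5), this gives (a).

By (5), as $r\to\infty$ we have $s_{i\alpha_i}\to1$ and $f_i\to\gamma_{i\alpha_i}$, uniformly over $\Delta(W)\le\mu$. Thus

$$
\beta_{it}\to-\tfrac1n\,l'(\gamma_{i\alpha_i})(\gamma_{i\alpha_i}-\gamma_{it}),
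$$

which is positive for $(i,t)\in S$. For large $R_0$, there is therefore a constant $b>0$ with $\beta_j\ge b$ on $\mathcal C_{\mu,R_0}$ for all $j\in S$. Moreover, the sum $H$ of the non-support terms in (9) obeys

$$
\|H\|_*\le BMe^{-(\kappa+\delta)r}.
$$

For (b), every support term has positive inner product with $\bar W$ by (5). Keeping only the one supplied by (6), we get

$$
\langle G(W),\bar W\rangle\ge\big(b\kappa/2-BMe^{-\delta r}\big)e^{-\kappa r}.
$$

After enlarging $R_0$, this proves (b) with $c=b\kappa/4$.

For (c), let $Z=V-\|V\|U$. The triangle inequality gives $\|Z-(W-rU)\|\le2d^2$ and $\|Z\|\le2(r+d^2)$. For $j\in S$, we use $\langle A_j,U\rangle=\kappa$ and then $x\le e^x$ to obtain

$$
\langle A_j,Z\rangle\le\langle A_j,W\rangle-\kappa r+2d^2M\le e^{\langle A_j,W\rangle-\kappa r+2d^2M}.
$$

Multiply by the positive number $\beta_je^{-\langle A_j,W\rangle}$, sum over $S$, and add $\langle H,Z\rangle$:

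$$
\langle G(W),Z\rangle\le\Big(|S|\,Be^{2d^2M}+2BM(r+d^2)e^{-\delta r}\Big)e^{-\kappa r}.
$$

The factor in parentheses is bounded for $r\ge0$, which proves (c). ∎

### A.4 Lemma for Analyzing $\ell_p$-AttGD

Put $K=C/c$. Given $\eta_0$, fix $R>\max\{R_0,K/\mu,e^2\}$ so large that

$$
\eta_0Ce^{-\kappa r/2}<\frac{c_p}{r+1}\qquad\text{for all }r\ge R. \tag{10}
$$

**Lemma 3.** *Under the hypotheses of Lemma 2, if $0<\eta\le\eta_0$ and $W(k)\in\mathcal C_{\mu,R}$, then*

$$
\rho_{k+1}-\rho_k\ge c\eta e^{-\kappa r_k}, \tag{11}
$$

$$
\rho_{k+1}\Delta_{k+1}\le\rho_k\Delta_k+(\rho_{k+1}-\rho_k)\frac K{r_{k+1}}. \tag{12}
$$

*Proof.* Write $W=W(k)$ and $V=W(k+1)$, so that $\nabla\psi(V)=\nabla\psi(W)+\eta G(W)$. Hölder's inequality and Lemma 2(b) give

$$
\rho_{k+1}\ge\langle\nabla\psi(V),\bar W\rangle=\rho_k+\eta\langle G(W),\bar W\rangle\ge\rho_k+c\eta e^{-\kappa r_k}.
$$

This is (11), and it shows that $V\neq0$.

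By Lemma 2(a), (10), and Lemma 1, we have $\|V-W\|\le d^2$. Now apply (8) at $V$, and bound the two resulting terms by (7) and Lemma 2(c):

$$
\begin{aligned}
\rho_{k+1}\Delta_{k+1}
&=\langle\nabla\psi(W),\bar V-U\rangle+\frac{\eta}{r_{k+1}}\big\langle G(W),V-\|V\|U\big\rangle\\
&\le\langle\nabla\psi(W),\bar W-U\rangle+\frac{C\eta e^{-\kappa r_k}}{r_{k+1}}.
\end{aligned}
$$

The first term equals $\rho_k\Delta_k$ by (8). The second is at most $K(\rho_{k+1}-\rho_k)/r_{k+1}$ by (11). ∎

## Appendix B. Proof of Theorem 1

Suppose $W(k)\in\mathcal C_{\mu,R}$. By (11), $r_{k+1}>r_k\ge R\ge K/\mu$. Then (12) gives

$$
\rho_{k+1}\Delta_{k+1}\le\rho_k\mu+(\rho_{k+1}-\rho_k)\mu=\rho_{k+1}\mu,
$$

so $W(k+1)\in\mathcal C_{\mu,R}$. By induction, all iterates lie in the cone, and (11) and (12) hold for every $k$.

Summing (11) and using that the norms increase, we obtain

$$
c\eta k\,e^{-\kappa r_k}\le\rho_k=r_k^{p-1}\le e^{(p-1)r_k}.
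$$

Hence $r_k\ge\log(c\eta k)/(\kappa+p-1)$ for all $k\ge1$. ∎

## Appendix C. Proof of Theorem 2

Theorem 3, proved next, gives $\Delta_k\to0$. The claim follows from (4). ∎

## Appendix D. Proof of Theorem 3

Since $r_k<r_{k+1}$,

$$
\frac{\rho_{k+1}-\rho_k}{r_{k+1}}=(p-1)\int_{r_k}^{r_{k+1}}\frac{x^{p-2}}{r_{k+1}}\,dx\le(p-1)\int_{r_k}^{r_{k+1}}x^{p-3}\,dx.
$$

Summing (12) therefore yields

$$
\Delta_k\le\frac1{r_k^{p-1}}\left(\rho_0\Delta_0+K(p-1)\int_{r_0}^{r_k}x^{p-3}\,dx\right).
$$

The right side is $\mathcal O(1/r_k)$ for $p>2$, $\mathcal O((\log r_k)/r_k)$ for $p=2$, and $\mathcal O(r_k^{1-p})$ for $1<p<2$. Each of these three functions of $r_k$ decreases on $[e,\infty)$. Substituting $r_k=\Omega(\log k)$ from Theorem 1 completes the proof. ∎

## Appendix E. On the Hypotheses in Remark 1

The following examples are not used in the proofs. Both have $n=T=d=2$, $v=e_1$, and $\alpha_1=\alpha_2=1$. In both, the objective and the SVM constraints involve only the first row $(w_1,w_2)$ of $W$.

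**Example 1 (Strict monotonicity of the loss is not enough).** Take $p=2$, $l(x)=-x^3$, $y_i=1$, and $z_i=e_i$. Let $(X_{11},X_{12})=(0,-e_1)$ and $(X_{21},X_{22})=(2e_1,e_1)$. The selected tokens have the strictly highest scores, and the SVM solution has first row $(1,1)$. However, $l'(\gamma_{11})=0$, and

$$
2\mathcal L=(1+e^{w_1})^{-3}-\big(2-(1+e^{w_2})^{-1}\big)^3.
$$

The increment of each $w_i$ is a positive continuous function of $w_i$ alone, so both coordinates tend to infinity. The increments are asymptotic to $\frac32\eta e^{-3w_1}$ and $6\eta e^{-w_2}$. Hence the increments of $e^{3w_1}$ and $e^{w_2}$ have positive limits, which gives $w_1\sim\frac13\log k$ and $w_2\sim\log k$. For every initialization and stepsize, the limiting direction is that of $(1,3)$ rather than $(1,1)$.

**Example 2 (Supports must come from the $\ell_p$ problem).** Take $p=3/2$, $l(x)=-x$, $X_{i1}=e_1$, and $X_{i2}=0$. Let $(y_1,y_2)=(1,-1)$, $z_1=(2,1)$, and $z_2=(0,6)$. The constraints are $2w_1+w_2\ge1$ and $6w_2\ge1$.

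At the Euclidean solution $(2,1)/5$, only the first constraint is active, so the tokens are locally optimal with respect to Euclidean supports. The $\ell_{3/2}$ solution is $(5,2)/12$, because both constraints are active there and $(\sqrt5,\sqrt2)$ is a positive combination of $z_1$ and $z_2$.

Let $(\theta_1,\theta_2)$ be the first row of $\nabla\psi(W(k))$. Each step adds to it a positive multiple of $z_1$ and a negative multiple of $z_2$, so $\theta_1-2\theta_2$ increases. If the conclusions of Theorems 1 and 2 held, this quantity would tend to $-\infty$, since $\sqrt5<2\sqrt2$.
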